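\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\tW}{\widetilde{W}}

\title{Achieving Pareto Optimality with Strategic Single-bit Feedback:\\ A Noise Dichotomy under Hidden Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-bit learning rules find the welfare optimum of an unknown game, provided that agents report honestly. We ask when honesty can be sustained without payments or verification. In our model, devices choose the actions, and each agent sees a noisy real-valued payoff, but not the current actions, before sending its bit. We show that the answer depends on the noise. For compact noise models in which no agent has more than half of the welfare weight, sublinear regret is compatible with a sublinear gain from unilateral lying \emph{if and only if} no garbling within the model enlarges a positive difference of means. For additive noise with a known positive log-concave density, including Gaussian noise of any positive variance, we give a single-bit algorithm with near-optimal regret $\widetilde O(\sqrt{|A|T})$ in every finite game with joint action set $A$. No agent can raise its weighted utility by more than $\widetilde O(\sqrt{|A|T})$ by lying, even if it knows the game, and any further loss of welfare that it causes costs it a proportional amount. With noiseless payoffs, every protocol has linear regret or a linear gain from lying.
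\end{abstract}

\noindent\textbf{Index Terms:} Pareto efficiency, single-bit communication, incentive compatibility, regret analysis, comparison of experiments

\section{Introduction}
A multi-agent system can reach a socially optimal outcome with very little communication. Payoff-based rules do so asymptotically in interdependent games \cite{myp}, and binary messages allow the interdependence condition to be relaxed \cite{mb}. Kiremitci, Donmez and Sayin \cite{kds} obtain finite-time guarantees in general finite games with their algorithm SBC-PE. Its agents explore at random and broadcast a satisfaction bit, without observing the joint action that the bit describes. The approach has since been extended to stochastic games and dynamic networks \cite{kds2,ks}. These results assume that agents signal as instructed. Yet agents in a game want different things, and each may profit from exaggeration.

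Related work suggests that this cannot be prevented. Shah and Marden \cite{sm} prove that every completely uncoupled welfare-maximizing rule admits a profitable deviation, and they propose communication as a possible remedy. However, strategyproof voting rules are very restricted even with unlimited communication \cite{gibbard}, and learning from strategic feedback inherits this obstacle \cite{rlhf}. The usual ways around it add an instrument, such as payments \cite{hk,vcg}, verification of true values \cite{ftz,dbj}, or quotas on many independent decisions with a known prior \cite{js}.

We show that payoff noise can replace these instruments. Our starting point is the feature of SBC-PE just mentioned: an agent rates an outcome that it cannot see. We assume that the agent's own action is also hidden, as when a user experiences the quality of a link but not the settings of the radio. The agent can still lie in many ways. Under Gaussian noise, an agent with distinct mean payoffs can make its bit frequencies rank the joint actions in any order, because distinct Gaussian densities are linearly independent. But it cannot separate two joint actions more sharply than its payoffs do. If bit frequencies are read on the right scale, no lie can overstate one of its true preferences.

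We prove two theorems.
\begin{itemize}[noitemsep]
\item For a class of known noise models that includes every positive log-concave additive noise density, \emph{Audited Single-Bit Coordination (ASBC)} has regret $\widetilde O(\sqrt{|A|T})$. The weighted gain from any unilateral lie is of the same order (Theorem~\ref{thm:main}). Thus, up to logarithms, strategic agents sending one bit attain the worst-case rate of a central learner that sees all payoffs.
\item Among compact noise models, with all weights at most $1/2$, we characterize those in which regret and gain can both be $o(T)$ (Theorem~\ref{thm:dichotomy}). When this is possible, one bit per round suffices. When it is not, longer messages do not help.
\end{itemize}

Several ideas have precedents. Edgeworth proposed to measure utility by the ability to discriminate, and Argenziano and Gilboa \cite{ag} give axiomatic foundations for the resulting utilitarian rule. Kr\"ahmer \cite{kr} uses secret randomization of a sender's information to obtain truthful cheap talk. Restricted misreporting goes back to Green and Laffont \cite{gl}, and the loss of information under garbling underlies peer prediction with payments \cite{kong}. The Neyman--Pearson inequality that we use is familiar from randomized smoothing \cite{crk,salman}. Our contributions are the characterization and the learning guarantee. The main difficulty in the latter is that near-optimal regret requires adaptive exploration, which lets an agent influence which actions are discarded and how noisy the estimates are.

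Sections~\ref{sec:problem} and~\ref{sec:algorithm} introduce the model and ASBC. Section~\ref{sec:results} proves both theorems, Section~\ref{sec:examples} applies them to standard noise models, and Section~\ref{sec:conclusion} discusses their limits.

\section{Problem Formulation}\label{sec:problem}
There are agents $N=\{1,\dots,n\}$ with finite action sets $A_i$. Let $A=\prod_iA_i$ and $M=|A|$, let $T$ be the known horizon, and assume $n,M,T\ge2$. Each agent has a known \emph{noise model} $\mathcal P_i$. This is a set of laws on $\mathbb R$ whose means $\mu(P)$ range over exactly $[0,1]$.

A game assigns to every $a\in A$ a law for the payoff vector $(y_1,\dots,y_n)$ whose $i$th marginal lies in $\mathcal P_i$. The mean of this marginal is $u_i(a)$. Payoffs are drawn afresh in each round and may be correlated across agents. The social welfare is
\[
W(a)=\sum_{i\in N}w_iu_i(a),\qquad w_i>0,\quad\sum_iw_i=1 .
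\]
Its maximizers are Pareto optimal, and we write $W^*=\max_aW(a)$.

Actions are set by devices that follow a \emph{protocol}. The devices hear all messages and share fresh random coins in each round, so each can compute the joint action $a^t$ and apply its own component. They know neither the game nor the realized payoffs. Agent $i$ observes its payoff $y_i^t$, and all agents then simultaneously broadcast bits $m_i^t$. The protocol specifies which bit is \emph{honest}.

A \emph{test} is a measurable function $g:\mathbb R\to[0,1]$, and $Pg\coloneqq\int g\,dP$. A strategy $\sigma$ of agent $i$ chooses a test $g_i^t$ before round $t$ and sends $m_i^t=1$ with probability $g_i^t(y_i^t)$. The test may depend on the game and on all actions, payoffs, bits and coins of earlier rounds. The only restriction is that the agent learns about the \emph{current} round through $y_i^t$ alone.

Let $\E_0$ denote expectation when everyone is honest, and $\E_\sigma$ expectation when agent $i$ alone uses $\sigma$. Define
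\[
R_T=\sum_{t=1}^T\bigl(W^*-W(a^t)\bigr),\qquad U_i=\sum_{t=1}^Tu_i(a^t).
\]
We want the \emph{regret} $\E_0R_T$ and the \emph{gain} $\E_\sigma U_i-\E_0U_i$ to be small for every game, agent and strategy. Honesty is then an approximate ex post equilibrium.

\section{Algorithm}\label{sec:algorithm}
In ASBC the honest bit is $m_i^t=\ind{y_i^t>\lambda_i}$ for a fixed threshold $\lambda_i$. A \emph{link} $H_i:\mathbb R\to\mathbb R$, with $|H_i'|\le\kappa$, converts the frequency of this bit into a mean payoff. For Gaussian noise it is a truncated probit function. For nonempty $B\subseteq A$, let $\gamma_B^\tau(x)$ be the distribution on $B$ proportional to $e^{x(a)/\tau}$. The parameters are
\[
L=2\log(nMT),\quad \nu_k=(8L)^{-k},\quad \tau_k=40\kappa\nu_k,\quad s_k=\lceil4L/\nu_k^2\rceil,\quad K_k=3Ms_k .
\]
Note that $L\ge4$ and $Me^{-L}\le T^{-2}$.

\begin{algorithm}[t]
\caption{Audited Single-Bit Coordination (ASBC), stopped after $T$ rounds}\label{alg}
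\begin{algorithmic}[1]
\State set the audience $J=N$
\State \textbf{start a run:} $B_1=A$, $q_1=\mathrm{Uniform}(A)$, and $\pi_j(a)=1/2$ for all $j\in J$, $a\in A$\label{line:start}
\For{each phase $k=1,2,\dots$}
\For{each of the next $K_k$ rounds $t$}
\State play $a^t\sim q_k$ and receive the bits $m_j^t$
\State if $a^t\in B_k$, \emph{count} the round with probability $1/(3Mq_k(a^t))$
\State let $\chi^t(a)=1$ if the round is counted and $a^t=a$, and $\chi^t(a)=0$ otherwise
\State let $z^t=\sum_{a\in B_k}\chi^t(a)\sum_{j\in J}w_jH_j'(\pi_j(a))\,(m_j^t-\pi_j(a))$ and draw a fair sign $r^t$
\EndFor
\State for $a\in B_k$ and $j\in J$, summing over the phase, set
\[
D_j(a)=\frac1{s_k}\sum_t\chi^t(a)\bigl(m_j^t-\pi_j(a)\bigr),\qquad \Xi(a)=\frac1{s_k}\sum_t\chi^t(a)\,r^t\sqrt{\kappa^2-(z^t)^2}
\]
\State \textbf{audit:} if some $j\in J$ has $\max_{a\in B_k}|D_j(a)|>3\nu_{k-1}$, remove all such $j$ from $J$ and go to line~\ref{line:start}
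\State $\hW_k(a)=\sum_{j\in J}w_jH_j\bigl(\pi_j(a)+D_j(a)\bigr)+\Xi(a)$ for $a\in B_k$
\State $q_{k+1}=\gamma_{B_k}^{\tau_k}(\hW_k)$ and $B_{k+1}=\{a\in B_k:\hW_k(a)\ge\max_{B_k}\hW_k-\tau_k\}$
\State replace $\pi_j(a)$ by $\pi_j(a)+D_j(a)$, clipped to $[0,1]$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is well defined because $|z^t|\le\kappa$ and $q_k\ge1/(eM)$ on $B_k$. It combines successive elimination \cite{emm} with Gibbs sampling, the distribution that also arises in \cite[Remark 1]{kds}. Two further steps deal with incentives. The audit compares an agent's bits only with its own earlier bits. It stops the agent from lying to eliminate an action and then reverting to the truth. The dither $\Xi$ brings the estimation noise up to a fixed variance, so that the agent gains little by making the estimates more or less noisy.

\section{Results}\label{sec:results}
We analyze ASBC under the following condition, which Section~\ref{sec:examples} verifies for standard noise models.

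\begin{assumption}\label{assm}
There is $\kappa\ge1$ such that, for each $i$, we have $\mathcal P_i=\{P_{i,x}:x\in[0,1]\}$ with $\mu(P_{i,x})=x$, and:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $H_i$ and $H_i'$ are $\kappa$-Lipschitz on $\mathbb R$;
\item $H_i\bigl(P_{i,x}(y>\lambda_i)\bigr)=x$ for all $x\in[0,1]$;
\item for every test $g$, the distortion $x\mapsto H_i(P_{i,x}g)-x$ is nonincreasing and $\kappa$-Lipschitz.
\end{enumerate}
\end{assumption}

Part (iii) says that a lie tilts the estimated welfare against the actions that the liar prefers. The first lemma shows that such a tilt cannot help under Gibbs sampling.

\begin{lemma}\label{lem:gibbs}
Let $v:B\to[0,1]$, $f(x)=\langle\gamma_B^\tau(x),v\rangle$ and $p=\gamma_B^\tau(x)$. For $h\in\mathbb R^B$:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $|f(x+h)-f(x)|\le\|h\|_\infty/\tau$.
\item Let $\omega,\omega'\ge0$. If $h(a)\le h(b)+\omega'$ whenever $v(a)>v(b)+\omega$, then $f(x+h)\le f(x)+\omega+\omega'/\tau$.
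\item If $\|h\|_\infty\le\tau/2$, then $f(x+h)$ differs from its second-order Taylor polynomial at $x$ by at most $15\tau^{-3}\sum_ap(a)|h(a)|^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let bars denote centering under $p_\theta=\gamma_B^\tau(x+\theta h)$. The first and third derivatives of $\theta\mapsto f(x+\theta h)$ are
\[
\tau^{-1}\E[\bar v\bar h]\qquad\text{and}\qquad\tau^{-3}\bigl(\E[\bar v\bar h^3]-3\E[\bar v\bar h]\,\E[\bar h^2]\bigr),
\]
with expectations under $p_\theta$. Since $|\bar v|\le1$, the first gives (a). The third is at most $4\tau^{-3}\E|\bar h|^3\le32\tau^{-3}\E|h|^3$ in absolute value. In (c) we have $p_\theta\le e\,p$ for $\theta\in[0,1]$, and $32e/6<15$.

For (b), let $B^+=\{v>f(x)+\omega\}$ and $B^-=\{v\le f(x)\}\ne\emptyset$. Put $c=\min_{B^-}h$ and $h'=h-\omega'\mathbb I_{B^+}$. Then $h'\le c$ on $B^+$ and $h'\ge c$ on $B^-$. Outside these two sets, $f(x)<v\le f(x)+\omega$. Hence
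\[
\sum_{a\in B}p(a)e^{h'(a)/\tau}\bigl(v(a)-f(x)-\omega\bigr)\le e^{c/\tau}\sum_{a\in B^+\cup B^-}p(a)\bigl(v(a)-f(x)\bigr)\le0 .
\]
So $f(x+h')\le f(x)+\omega$, and (a) completes the proof.
\end{proof}

From here through Theorem~\ref{thm:main}, Assumption~\ref{assm} is in force and $C$ denotes constants that depend only on $\kappa$. Fix an agent $i$ with an arbitrary strategy, let the others be honest, and write $u=u_i$.

Let $I_k\subseteq\{1,\dots,T\}$ be the deterministic set of rounds scheduled for phase $k$ of the \emph{first run}. We consider only those $k\ge1$ with $I_{k+1}\ne\emptyset$, so that $|I_k|=K_k$. The variables of the algorithm refer to the first run, and we set $B_k=\emptyset$ if it ends before phase $k$. Within phase $k$, write $s=s_k$ and $K=K_k$, and let $\pi_j$ have its value at the start of the phase.

We now separate the estimates into a distortion and a noise term. For the analysis only, draw independent variables $\epsilon^t$, uniform on $\{0,2\}$. With sums over $I_k$, define
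\[
\bar\epsilon=\frac1K\sum_t\epsilon^t,\qquad \bar g_j=\frac{\sum_t\epsilon^tg_j^t}{\sum_t\epsilon^t},\qquad p_j^t(a)=P_{j,u_j(a)}g_j^t,\qquad \bar p_j(a)=P_{j,u_j(a)}\bar g_j .
\]
If $\bar\epsilon=0$, let $\bar g_j$ be the honest test. In every case $\bar g_j$ is a test. Let $\psi_k(x)=H_i(P_{i,x}\bar g_i)-x$. By Assumption~\ref{assm}, this random function is nonincreasing and $\kappa$-Lipschitz, and it vanishes if $i$ is honest. The \emph{reported welfare} is
\[
\tW_k(a)\coloneqq\sum_jw_jH_j(\bar p_j(a))=W(a)+w_i\psi_k(u(a)),\qquad a\in A .
\]
For $a\in B_k$, define
\begin{align*}
\eta_j(a)&=\sum_t\Bigl[\frac{\chi^t(a)}s\bigl(m_j^t-\pi_j(a)\bigr)-\frac{\epsilon^t}K\bigl(p_j^t(a)-\pi_j(a)\bigr)\Bigr],\\
\zeta_k(a)&=\sum_jw_jH_j'(\pi_j(a))\,\eta_j(a)+\Xi(a).
\end{align*}
For $a\notin B_k$, let $\zeta_k(a)$ be a sum of $K$ fresh fair signs, one per round, each multiplied by $\kappa/\sqrt{sK}$. Finally, set
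\[
q^\circ_{k+1}=\gamma_A^{\tau_k}(W+\zeta_k).
\]
This benchmark has the same noise as the algorithm, but no distortion and no elimination. The next lemma shows that the agent has almost no control over its expectation.

\begin{lemma}\label{lem:noise}
(a) For each fixed $v:A\to[0,1]$ there is a number $V_k(v)$, independent of the strategy, such that $|\E\langle q^\circ_{k+1},v\rangle-V_k(v)|\le\nu_k$.

(b) There is an event $\mathcal E$ of probability at least $1-C/T$ on which, in every phase $k$ and for every $j$,
\[
|\bar\epsilon-1|\le\nu_k,\qquad\|\eta_j\|_\infty\le\nu_k,\qquad\|\Xi\|_\infty\le\kappa\nu_k,\qquad\|\zeta_k\|_\infty\le\kappa\nu_k .
\]
\end{lemma}

\begin{proof}
Let $\E_t$ condition on everything before round $t$, including the auxiliary variables. For $a\in B_k$ we have $\E_t\chi^t(a)=s/K$ and $\E_t[\chi^t(a)m_j^t]=p_j^t(a)s/K$. On $B_k$, the increment $X^t$ of $\zeta_k$ therefore equals $Y^t-\epsilon^td^t$, where
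\[
Y^t(a)=\frac{\chi^t(a)}s\Bigl(z^t+r^t\sqrt{\kappa^2-(z^t)^2}\Bigr),\qquad d^t=\E_tY^t .
\]
At most one coordinate of $Y^t$ is nonzero, and averaging over $r^t$ gives $\E_t[Y^t(Y^t)^\top]=\frac{\kappa^2}{sK}\mathrm{Id}$. Since $\E[(\epsilon^t)^2]=2\E[\epsilon^t]$, subtracting $\epsilon^td^t$ leaves this second moment unchanged. Also $\|Y^t\|_\infty\le\sqrt2\kappa/s$, $\|d^t\|_\infty\le\kappa/K$ and $K\ge6s$. Including the coordinates outside $B_k$, we obtain, for every strategy,
\begin{equation}\label{eq:moments}
\E_tX^t=0,\qquad\E_t[X^t(X^t)^\top]=\frac{\kappa^2}{sK}\mathrm{Id},\qquad\|X^t\|_\infty\le\frac{2\kappa}s\le\frac{\tau_k}2 .
\end{equation}

For (a) we use Lindeberg's replacement method (see \cite{chatterjee}). Let $Z^t\in\mathbb R^A$, $t\in I_k$, have entries $\pm\kappa/\sqrt{sK}$ with fair signs, independent of each other and of everything else. These vectors also satisfy \eqref{eq:moments}. Put $V_k(v)=\E\langle\gamma_A^{\tau_k}(W+\sum_tZ^t),v\rangle$. Replace $X^t$ by $Z^t$ one round at a time, expanding around $W+\sum_{t'<t}X^{t'}+\sum_{t'>t}Z^{t'}$. Conditionally on the past and on the later $Z^{t'}$, the Taylor terms of order at most two have equal means. Every coordinate of $X^t$ and $Z^t$ has conditional third absolute moment at most $2\kappa^3/(s^2K)$. By Lemma~\ref{lem:gibbs}(c), the total error is at most $60\kappa^3/(\tau_k^3s^2)\le\nu_k$.

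For (b), each of $\bar\epsilon-1$, $\eta_j(a)$, $\Xi(a)/\kappa$ and $\zeta_k(a)/\kappa$ is a sum of martingale differences bounded by $2/s$, with total conditional variance at most $1/s$. For $\eta_j(a)$ this follows from the same second-moment identity. By Freedman's inequality \cite{freedman}, such a sum exceeds $\nu_k$ in absolute value with probability at most
\[
2\exp\Bigl(-\frac{\nu_k^2}{2/s+4\nu_k/(3s)}\Bigr)\le2e^{-L}.
\]
A union bound over at most $(nM+2M+1)T$ sums finishes the proof.
\end{proof}

\begin{lemma}\label{lem:estimates}
On $\mathcal E$, no honest agent fails an audit in the first run. If that run passes the audit of phase $k$, then on $B_k$,
\begin{align}
|\hW_k-\tW_k|&\le3\kappa\nu_k,\label{eq:first}\\
|\hW_k-\tW_k-\zeta_k|&\le12\kappa\nu_k\nu_{k-1},\label{eq:second}\\
|\tW_k-\tW_{k-1}|&\le6\kappa\nu_{k-1}\qquad(k\ge2).\label{eq:stable}
\end{align}
\end{lemma}

\begin{proof}
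The definitions give
\begin{equation}\label{eq:identity}
\pi_j+D_j-\bar p_j=\eta_j+(\bar\epsilon-1)(\bar p_j-\pi_j).
\end{equation}
Hence $|\pi_j+D_j-\bar p_j|\le2\nu_k$, which proves \eqref{eq:first}. Clipping preserves this bound, so the next value of $\pi_j$ is within $2\nu_k$ of $\bar p_j$. For an honest agent, $\bar p_j$ is the same in all phases. Thus $|D_j|\le2\nu_k+2\nu_{k-1}\le3\nu_{k-1}$, which also holds for $k=1$ because $\nu_0=1$.

If the audit is passed, then $|\bar p_j-\pi_j|\le3\nu_{k-1}+2\nu_k\le4\nu_{k-1}$ for every $j$. So $\bar p_j$ is within $6\nu_{k-1}$ of its value in the previous phase, which proves \eqref{eq:stable}. Moreover, $H_j'$ is within $4\kappa\nu_{k-1}$ of $H_j'(\pi_j)$ on the segment between $\bar p_j$ and $\pi_j+D_j$. The mean value theorem and \eqref{eq:identity} give
\[
\bigl|H_j(\pi_j+D_j)-H_j(\bar p_j)-H_j'(\pi_j)\eta_j\bigr|\le4\kappa\nu_{k-1}\cdot2\nu_k+\kappa\nu_k\cdot4\nu_{k-1}.
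\]
Summing with weights $w_j$ proves \eqref{eq:second}.
\end{proof}

Define the nearly optimal actions and the likely actions by
\[
G_k=\{a\in A:W(a)\ge W^*-2L\tau_k\},\qquad S_k=\{a\in B_k:\hW_k(a)\ge\max\nolimits_{B_k}\hW_k-L\tau_k\}.
\]
Since $Me^{-L}\le T^{-2}$, on $\mathcal E$ we have
\begin{equation}\label{eq:mass}
q^\circ_{k+1}(G_k)\ge1-T^{-2}\qquad\text{and}\qquad q_{k+1}(S_k)\ge1-T^{-2},
\end{equation}
the latter whenever $q_{k+1}$ is defined. A liar can cause a nearly optimal action to be eliminated. The next lemma shows that it then prefers that action to every likely one.

\begin{lemma}\label{lem:elimination}
On $\mathcal E$, suppose that the first run passes the audit of phase $k$, and let $a\in S_k$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\tW_k(a)\ge\max_{B_k}\tW_k-2L\tau_k$.
\item If $b\in G_k\setminus B_k$, then $u(a)<u(b)$, and $\tW_l(a)>\tW_l(b)$ for some $l<k$.
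\item If agent $i$ is honest, then $S_k\subseteq G_k\subseteq B_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:first}. For (b), write $\tW_l^*=\max_{B_l}\tW_l$. By \eqref{eq:first}, a maximizer of $\tW_l$ on $B_l$ stays in $B_{l+1}$. So \eqref{eq:stable} gives $\tW^*_{l+1}\ge\tW_l^*-6\kappa\nu_l$ for $l<k$. Summing a geometric series, we get
\[
\tW_k^*\ge\tW_l^*-7\kappa\nu_l,\qquad|\tW_k(a)-\tW_l(a)|\le7\kappa\nu_l .
\]
Together with (a), this gives $\tW_l(a)\ge\tW_l^*-14\kappa\nu_l-2L\tau_k$.

Choose $l<k$ with $b\in B_l\setminus B_{l+1}$. By \eqref{eq:first}, $\tW_l(b)<\tW_l^*-\tau_l+6\kappa\nu_l$. Since $\tau_l=40\kappa\nu_l\ge8L\tau_k$,
\[
\tW_l(a)-\tW_l(b)>\tau_l/2-2L\tau_k\ge2L\tau_k\ge W(a)-W(b).
\]
Hence $\psi_l(u(a))>\psi_l(u(b))$, which forces $u(a)<u(b)$. This proves (b).

If $i$ is honest, then $\psi_l=0$, so no such $b$ exists and $G_k\subseteq B_k$. Part (a) then gives $S_k\subseteq G_k$.
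\end{proof}

We can now compare the algorithm with the benchmark along each sample path.

\begin{proposition}\label{prop:dominance}
Let $v=\phi\circ u$, where $\phi:[0,1]\to[0,1]$ is nondecreasing. On $\mathcal E$, if the first run passes the audit of phase $k$, then
\[
\langle q_{k+1},v\rangle-\langle q^\circ_{k+1},v\rangle\le\nu_{k-1}+3/T .
\]
If agent $i$ is honest, the same bound holds for the absolute value.
\end{proposition}

\begin{proof}
Write $f_B(x)=\langle\gamma_B^{\tau_k}(x),v\rangle$ and $v^\circ=\langle q^\circ_{k+1},v\rangle$. Let $\bar u=\max_{S_k}u$, $A'=\{a\in A:u(a)\le\bar u\}$ and $B'=A'\cap B_k$. Then $S_k\subseteq B'$. Using \eqref{eq:mass}, then \eqref{eq:second} with Lemma~\ref{lem:gibbs}(a), and then Lemma~\ref{lem:gibbs}(b) with $\omega=\omega'=0$, we obtain
\begin{align*}
\langle q_{k+1},v\rangle-T^{-2}\le f_{B'}(\hW_k)&\le f_{B'}(W+\zeta_k+w_i\,\psi_k\circ u)+\nu_{k-1}\\
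&\le f_{B'}(W+\zeta_k)+\nu_{k-1}.
\end{align*}
The quantity $f_{B'}(W+\zeta_k)$ is the mean of $v$ under $q^\circ_{k+1}$ conditioned on $B'$. It suffices to show that it is at most $v^\circ+2/T$.

This is clear if $\phi(\bar u)\le v^\circ+1/T$. Otherwise $v>v^\circ+1/T$ outside $A'$, and $v^\circ+1/T<1$. Markov's inequality then gives $q^\circ_{k+1}(A')\ge1/T$, and we also have $\sum_{a\in A'}q^\circ_{k+1}(a)(v(a)-v^\circ)\le0$. By Lemma~\ref{lem:elimination}(b), the set $A'\setminus B'$ is disjoint from $G_k$, so its mass is at most $T^{-2}$. Hence
\[
f_{B'}(W+\zeta_k)-v^\circ\le\frac{T^{-2}}{T^{-1}-T^{-2}}\le\frac2T .
\]

If $i$ is honest, \eqref{eq:second} and Lemma~\ref{lem:gibbs}(a) put $\langle q_{k+1},v\rangle$ within $\nu_{k-1}$ of $f_{B_k}(W+\zeta_k)$. The latter is within $T^{-2}$ of $v^\circ$, because $G_k\subseteq B_k$.
\end{proof}

\begin{theorem}[Main Result]\label{thm:main}
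Suppose that Assumption~\ref{assm} holds, and let $\Gamma=L^{5/2}\sqrt{MT}$. There is $C$, depending only on $\kappa$, such that ASBC has the following properties for every game, every agent $i$ and every strategy $\sigma$ of that agent.
\begin{enumerate}[label=(\alph*)]
\item \emph{Regret.} $\E_0R_T\le C\Gamma$. If $\Delta$ is the smallest positive value of $W^*-W(a)$, then also $\E_0R_T\le CL^5M/\Delta$.
\item \emph{Incentives.} $w_i(\E_\sigma U_i-\E_0U_i)\le C\Gamma$. This remains true if $u_i$ is replaced in $U_i$ by $\phi\circ u_i$, for any nondecreasing $1$-Lipschitz $\phi:[0,1]\to[0,1]$.
\item \emph{Cost of harmful lies.} $\E_\sigma R_T\le C\Gamma+\kappa w_i(\E_0U_i-\E_\sigma U_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $|I_k|\le K_k\le15ML/\nu_k^2$, so $|I_k|\nu_k\le\sqrt{15ML|I_k|}$. The lengths $K_k$ grow geometrically, so $\sum_k\sqrt{|I_k|}\le C\sqrt T$. Moreover, $2L\tau_k=10\kappa\nu_{k-1}=640\kappa L^2\nu_{k+1}$ and $8L\nu_1=1$. Therefore
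\begin{equation}\label{eq:sum}
|I_1|+\sum_{k\ge1}|I_{k+1}|\,(\nu_{k-1}+L\tau_k)\le C\Gamma .
\end{equation}
Let $q^t$ be the law of $a^t$ given the past. We bound averages under $q^t$ on $\mathcal E$ and then take expectations. The complement of $\mathcal E$ contributes at most $C/T$ per round.

\emph{(a)} Under honest play on $\mathcal E$, the first run never restarts. By Lemma~\ref{lem:elimination}(c) and \eqref{eq:mass}, a round of $I_{k+1}$ costs at most $2L\tau_k+T^{-2}$. So \eqref{eq:sum} gives the first bound. If $2L\tau_k<\Delta$, such a round costs at most $T^{-2}$. For the other $k$, we have $\nu_{k+1}\ge\Delta/(CL^2)$, and phase $k+1$ costs at most $CML^3/\nu_{k+1}$. Summing these costs and adding $K_1\le CML^3$ gives the second bound.

This argument uses only that the weights of the agents in $J$ sum to at most one. It therefore also applies to a run started with $J=N\setminus\{i\}$, for the objective $W_{-i}=W-w_iu$.

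\emph{(b)} We prove slightly more. For each $k\ge1$, fix a deterministic nondecreasing $1$-Lipschitz $\phi_k:[0,1]\to[0,1]$, and let $v_k=\phi_k\circ u$. We claim that
\begin{equation}\label{eq:claim}
w_i\sum_{k\ge1}\sum_{t\in I_{k+1}}\bigl(\E_\sigma v_k(a^t)-\E_0v_k(a^t)\bigr)\le C\Gamma .
\end{equation}
This implies (b), since play in $I_1$ is uniform under every strategy.

Let $\rho(a)=\max W_{-i}-W_{-i}(a)$. Set $\rho^t=\langle q^t,\rho\rangle$ if the first run ended before round $t$ with only agent $i$ removed, and $\rho^t=0$ otherwise. Applying (a) from the time of the restart gives $\sum_t\E_\sigma\rho^t\le C\Gamma$. By Lemma~\ref{lem:estimates}, the first run can end in no other way on $\mathcal E$.

For $a\in A$ and $b\in G_k$,
\[
w_i\bigl(u(a)-u(b)\bigr)=W(a)-W(b)+W_{-i}(b)-W_{-i}(a)\le2L\tau_k+\rho(a).
\]
The right side is nonnegative, so the inequality also holds with $v_k$ in place of $u$. If the first run has ended, average it over $a\sim q^t$ and $b\sim q^\circ_{k+1}$, using \eqref{eq:mass}. If it has not, apply Proposition~\ref{prop:dominance}. In both cases, on $\mathcal E$ and for $t\in I_{k+1}$,
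\[
w_i\langle q^t,v_k\rangle\le w_i\langle q^\circ_{k+1},v_k\rangle+\rho^t+C\nu_{k-1}+3/T .
\]
Lemma~\ref{lem:noise}(a) now gives
\[
w_i\E_\sigma v_k(a^t)\le w_iV_k(v_k)+\E_\sigma\rho^t+C\nu_{k-1}+C/T .
\]
Under honest play, Proposition~\ref{prop:dominance} and Lemma~\ref{lem:noise}(a) give $\E_0v_k(a^t)\ge V_k(v_k)-C\nu_{k-1}-C/T$. Subtracting and using \eqref{eq:sum} proves \eqref{eq:claim}.

\emph{(c)} Let $b_k$ minimize $u$ over $G_k$. Take $\phi_k(x)=\max\{x,u(b_k)\}$, and let $\ell_k=v_k-u=(u(b_k)-u)_+$. Since $\ell_k$ vanishes on $G_k$, Lemma~\ref{lem:elimination}(c) and \eqref{eq:mass} give $\E_0\ell_k(a^t)\le C/T$ for $t\in I_{k+1}$. So \eqref{eq:claim} yields
\begin{equation}\label{eq:shortfall}
w_i\sum_{k\ge1}\sum_{t\in I_{k+1}}\E_\sigma\ell_k(a^t)\le C\Gamma+w_i(\E_0U_i-\E_\sigma U_i).
\end{equation}
Work on $\mathcal E$ and let $t\in I_{k+1}$. Suppose that the first run is still going and that $a\in S_k$. By Lemma~\ref{lem:elimination}(a) or (b), some $l\le k$ has $\tW_l(a)\ge\tW_l(b_k)-2L\tau_k$. Since $\psi_l$ is nonincreasing and $\kappa$-Lipschitz,
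\[
W(b_k)-W(a)\le2L\tau_k+\kappa w_i\ell_k(a).
\]
If the first run has ended, use instead $W(b_k)-W(a)\le\rho(a)+w_i\ell_k(a)$, which holds for every $a$. As $W^*-W(b_k)\le2L\tau_k$, both cases give
\[
W^*-\langle q^t,W\rangle\le4L\tau_k+T^{-2}+\rho^t+\kappa w_i\langle q^t,\ell_k\rangle .
\]
Take expectations, sum over $t$, and apply \eqref{eq:sum} and \eqref{eq:shortfall}.
\end{proof}

\begin{remark}
Suppose that all agents receive the same unit-variance Gaussian payoff. Then even a learner that sees the payoffs has worst-case regret $\Omega(\sqrt{MT})$ for $T\ge M$ \cite[Theorem 15.2]{ls}. So the regret of ASBC is optimal up to logarithms. By part (c), it stays of the same order under every unilateral lie that does not hurt the liar.
\end{remark}

We now drop Assumption~\ref{assm} and determine which noise models allow sublinear guarantees. A pair of laws $(P',Q')$ is a \emph{garbling} of $(P,Q)$ if a single Markov kernel sends $P$ to $P'$ and $Q$ to $Q'$. Call a noise model \emph{non-expansive} if, for all $P,Q,P',Q'$ in it,
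\[
\mu(P)>\mu(Q)\ \text{ and }\ (P',Q')\text{ is a garbling of }(P,Q)\quad\Longrightarrow\quad\mu(P')-\mu(Q')\le\mu(P)-\mu(Q).
\]
Call it \emph{compact} if it is compact in total variation and $\mu$ is continuous on it.

We use Blackwell's theorem for pairs of laws \cite{blackwell,torgersen}. The set $Z(P,Q)=\{(Pg,Qg):g\text{ a test}\}$ is compact and convex, and $(P',Q')$ is a garbling of $(P,Q)$ if and only if $Z(P',Q')\subseteq Z(P,Q)$.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix $n$, $A$, the weights and the noise models.
\begin{enumerate}[label=(\alph*)]
\item If every $\mathcal P_i$ is compact and non-expansive, there are single-bit protocols whose regret and gain are $o(T)$, uniformly over games, agents and strategies.
\item Suppose that some $\mathcal P_i$ with $w_i\le1/2$ is not non-expansive. Then there are $c>0$ and two games such that, for every $T$, every protocol has regret or gain at least $cT$ in one of them. This holds for messages of any length.
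\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} Fix $\omega\in(0,1)$. We first find $\delta>0$ and a finite family $\mathcal Q$ of Borel sets such that the following hold for every $j$ and all $P,Q,P',Q'\in\mathcal P_j$.
\begin{enumerate}[label=(\Alph*),noitemsep]
\item If $|P(S)-P'(S)|\le2\delta$ for all $S\in\mathcal Q$, then $|\mu(P)-\mu(P')|<\omega$.
\item If $\mu(P)-\mu(Q)\ge\omega$, and $(P'(S),Q'(S))$ is within sup-distance $2\delta$ of $Z(P,Q)$ for all $S\in\mathcal Q$, then $\mu(P')-\mu(Q')<\mu(P)-\mu(Q)+\omega$.
\end{enumerate}
Consider the quadruples with $\mu(P)-\mu(Q)\ge\omega$ that violate the conclusion of (B). They form a compact set. For each of them, non-expansiveness and Blackwell's theorem give a test $g$ with $(P'g,Q'g)\notin Z(P,Q)$. Since $g=\int_0^1\ind{g>\theta}\,d\theta$ and $Z(P,Q)$ is closed and convex, some Borel set $S$ has $(P'(S),Q'(S))$ at positive distance from $Z(P,Q)$. For fixed $S$, this distance is continuous in the quadruple. By compactness, finitely many sets $S$ give a positive lower bound on the largest of these distances. This yields (B). The same argument on pairs with $|\mu(P)-\mu(P')|\ge\omega$ yields (A). Take the union of the families and the smallest $\delta$.

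The protocol explores and then commits. For each $S\in\mathcal Q$ it plays $K$ uniformly random joint actions, with honest bit $\ind{y_j^t\in S}$. From these rounds it computes
\[
\widehat\pi_j(a,S)=\frac MK\sum_t\ind{a^t=a}m_j^t .
\]
Suppose that for every $a$ some $P'_{j,a}\in\mathcal P_j$ satisfies $|P'_{j,a}(S)-\widehat\pi_j(a,S)|\le\delta$ for all $S\in\mathcal Q$. Then the protocol picks such laws and sets $\widehat u_j(a)=\mu(P'_{j,a})$. Otherwise it sets $\widehat u_j\equiv0$. It commits to an action drawn from $\gamma_A^\tau(\hW)$, where $\hW=\sum_jw_j\widehat u_j$ and $\tau=\sqrt\omega$.

Let $P_{j,a}$ be the true payoff law of agent $j$ at $a$, and let $\bar g_{j,S}$ be the average of its tests in the rounds for $S$. By Azuma's inequality, there is $K$, independent of $T$, the game and the strategy, such that with probability at least $1-\omega$,
\[
|\widehat\pi_j(a,S)-P_{j,a}\bar g_{j,S}|\le\delta\qquad\text{for all }j,a,S .
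\]
On this event, (A) gives $\|\widehat u_j-u_j\|_\infty\le\omega$ for every honest $j$. For the deviating agent,
\[
u_i(a)-u_i(b)\ge\omega\quad\Longrightarrow\quad\widehat u_i(a)-\widehat u_i(b)\le u_i(a)-u_i(b)+\omega .
\]
This is trivial if $\widehat u_i\equiv0$, and it follows from (B) otherwise. So $h=\hW-W$ satisfies the hypothesis of Lemma~\ref{lem:gibbs}(b) with $v=u_i$ and $\omega'=2\omega$. The agent's expected utility per committed round is thus at most $\langle\gamma_A^\tau(W),u_i\rangle+3\sqrt\omega$.

Under honest play, on the same event, $\|\hW-W\|_\infty\le\omega$. By Lemma~\ref{lem:gibbs}(a), the agent then receives at least $\langle\gamma_A^\tau(W),u_i\rangle-\sqrt\omega$. The regret per committed round is at most $2\omega+\tau\log M$, since $\langle\gamma_A^\tau(x),x\rangle\ge\max x-\tau\log M$. Hence regret and gain are both at most $|\mathcal Q|K+O(T\sqrt\omega\log M)$. Let $\omega\to0$ sufficiently slowly as $T\to\infty$.

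\emph{(b)} We use a mimicry argument, as in \cite[Theorem 6]{sm}. Choose laws in $\mathcal P_i$ such that $(P',Q')$ is a garbling of $(P,Q)$ and
\[
0<d\coloneqq\mu(P)-\mu(Q)<d'\coloneqq\mu(P')-\mu(Q').
\]
Fix $a^\circ\in A$. In the first game, agent $i$ has law $P$ at $a^\circ$ and $Q$ elsewhere. Every other agent has mean $0$ at $a^\circ$ and mean $\frac{w_i(d+d')}{2(1-w_i)}\le1$ elsewhere. Payoffs are independent across agents. The second game replaces $(P,Q)$ by $(P',Q')$.

Let $\beta=w_i(d'-d)/2$. In the first game $a^\circ$ has welfare $\beta$ below every other action, and in the second it has welfare $\beta$ above. If the two regrets are $R$ and $R'$, honest play therefore selects $a^\circ$ on average $R/\beta$ and $T-R'/\beta$ times, respectively.

In the first game, agent $i$ can pass each payoff through the garbling kernel and then report honestly on the result. Actions and messages then have the same law as under honest play in the second game. The agent gains $d\,\bigl(T-(R+R')/\beta\bigr)$. So either $\max\{R,R'\}\ge\beta T/4$, or the gain is at least $dT/2$.
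\end{proof}

\begin{remark}\label{rem:hidden}
The agent's own action must be hidden. Suppose that agent $i$ has $|A_i|\ge2$ and $w_i\le1/2$, and that it sees $a_i^t$ before reporting. In the proof of (b), replace $a^\circ$ by the set $\{a:a_i=a_i^\circ\}$ and choose any laws with $0<d<d'$. The agent can sample fake payoffs from $P'$ or $Q'$ directly. The linear lower bound then holds for every noise model.
\end{remark}

\section{Examples}\label{sec:examples}
Bernoulli payoffs satisfy Assumption~\ref{assm} with the identity link, since every distortion is then affine. The next proposition covers payoffs with infinitely many values, for which distortions are nonlinear.

\begin{proposition}\label{prop:examples}
Assumption~\ref{assm} holds, for some finite $\kappa$, if each agent has one of the following noise models.
\begin{enumerate}[label=(\alph*),noitemsep]
\item $y=x+\xi$, where $\xi$ has mean zero and a known, everywhere positive, log-concave density. Any threshold $\lambda$ may be used. This includes Gaussian, logistic and Laplace noise.
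\item $y$ is Poisson with mean $x$, and $\lambda=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\vartheta:[-\infty,\infty]\to\mathbb R$ be smooth, nondecreasing and $1$-Lipschitz. Let it equal the identity on $[0,1]$ and be constant on each side of $[-1,2]$.

(a) The function $F(x)=\Pr(x+\xi>\lambda)$ is an increasing bijection from $\mathbb R$ to $(0,1)$, with a positive, locally Lipschitz derivative. So $H=\vartheta\circ F^{-1}$, extended by constants, satisfies (i) and (ii).

Fix $x<x'$ and a test $g$, and let $\alpha=F^{-1}(P_xg)$. The threshold test $\ind{y>\lambda+x-\alpha}$ has the same mean as $g$ under $P_x$, and it has mean $F(\alpha+x'-x)$ under $P_{x'}$. Log-concavity makes the likelihood ratio of $P_{x'}$ to $P_x$ nondecreasing. The Neyman--Pearson lemma thus gives $P_{x'}g\le F(\alpha+x'-x)$. This also holds for $\alpha=\pm\infty$, because the two laws have the same null sets. Hence $H(P_{x'}g)\le H(P_xg)+x'-x$, so the distortion is nonincreasing.

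(b) Let $H(p)=\vartheta(-\log(1-p))$ for $p<1$, extended by a constant. Then (i) and (ii) hold. For every test $g$, the function $e^x(1-P_xg)$ is a power series in $x$ with nonnegative coefficients, so it is nondecreasing. Taking logarithms again gives $H(P_{x'}g)\le H(P_xg)+x'-x$.

In both cases $x\mapsto P_x$ is Lipschitz in total variation, so the distortions are uniformly Lipschitz.
\end{proof}

\emph{Heavy tails.} Additive noise with any known, positive, unimodal density $f$ of mean zero gives a compact non-expansive model. Compactness follows from continuity of translation in $L^1$. The overlap of two laws whose means differ by $d\ge0$ is $\int_0^\infty(|\{f>\theta\}|-d)_+\,d\theta$, which is strictly decreasing in $d$. Garbling cannot reduce overlap, so it cannot increase $d$. Theorem~\ref{thm:dichotomy}(a) therefore covers Student's $t$ noise with finite mean.

\emph{Too little noise.} Noiseless payoffs, as in \cite{kds}, fall under Theorem~\ref{thm:dichotomy}(b). So does additive noise supported on an interval of length less than one. In both cases, two laws whose means differ by less than one are mutually singular, and they can be garbled into laws with means $1$ and $0$. Thus communication alone does not remove the incentive problem found in \cite{sm}. Under hidden actions, Gaussian noise of any known positive variance does, although $\kappa$ grows as the variance shrinks.

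\emph{Unknown scale.} Gaussian noise whose variance is only known to lie in a nondegenerate interval also falls under Theorem~\ref{thm:dichotomy}(b), since the agent can rescale its payoffs. Pareto optimality is nevertheless attainable. Let agent $i$ have a private standard deviation $\varsigma_i$ and a threshold $\lambda_i$, with $|u_i-\lambda_i|\le b\varsigma_i$ for a known $b$. The normalized payoff $\frac12+\frac{y_i-\lambda_i}{2b\varsigma_i}$ has a known variance and produces the same bit. So Theorem~\ref{thm:main} holds for the normalized utilities, and ASBC maximizes $\sum_iw_iu_i/\varsigma_i$.

\emph{Fading.} Suppose that each payoff is its mean times a unit exponential variable, as under Rayleigh fading, with means in a known compact subset of $(0,\infty)$. The logarithm of the payoff has additive log-concave noise. After an affine rescaling, Theorem~\ref{thm:main} applies to the proportional fairness objective $\sum_iw_i\log u_i$. The second statement of part (b) then bounds the gain in the original utilities, up to a constant factor.

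\section{Discussion \& Conclusion}\label{sec:conclusion}
When the current actions are hidden, payoff noise can limit how much an agent is able to exaggerate. For compact noise models and weights at most $1/2$, non-expansiveness is exactly the condition under which welfare can be learned with a sublinear gain from lying. For known positive log-concave noise, a fixed threshold bit achieves this at the centralized minimax rate, up to logarithms.

These guarantees have limits. The equilibrium is approximate, and it concerns one agent's deviations in its reports. The devices are trusted to apply the prescribed actions and to keep them hidden, and Remark~\ref{rem:hidden} shows that hiding is necessary. Unlike SBC-PE, ASBC uses shared coins, stores statistics for joint actions, and imposes no minimum-utility constraints. Two questions remain open: whether honesty can be made exactly optimal under Gaussian noise at sublinear regret, and which rates are achievable for non-expansive models outside Assumption~\ref{assm}.

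\end{document}
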